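# BALANCED ROSTERS OVER LONG HORIZONS: MULTILEVEL BOTTLENECK ASSIGNMENT ON INCOMPLETE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The assignment of $n$ daily shifts to $n$ drivers over $m$ days is studied, when only some pairs of shifts may be worked on consecutive days. Let $\Delta$ bound the difference between two weights of the same day, and let $\ell$ be the largest number of consecutive days on which the usable arcs form a disconnected graph. It is shown that in every feasible instance the total workloads can be brought within $n^{O(1)}\ell\Delta$ of each other, whatever the horizon. On the same graph some weights force a difference of $\ell\Delta$. If all consecutive days are joined by graphs of vertex expansion at least $h>0$, however sparse, the bound is $\Delta$ times a polynomial in $h^{-1}\log n$. The solutions are found in randomized polynomial time, in the real number model. In particular, on any periodic graph with arbitrary weights, the *Multilevel Bottleneck Assignment Problem* (MBA) can be approximated with an additive error independent of the horizon.

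## TABLE OF CONTENTS

1. Introduction
2. The multilevel model on incomplete graphs
3. Balanced solutions for arbitrary graphs
4. Balanced solutions for expanding graphs
5. A randomized algorithm for MBA
6. The sampling routines

REFERENCES

## 1. INTRODUCTION

Once the shifts of a transit company have been designed, they must be handed out so that nobody works much more than anybody else. Rest rules interfere with this aim. A driver who finishes late cannot start early, so the shift which would compensate a driver for past work may be out of reach.

Carraresi and Gallo (1980) introduced MBA as a model of this problem. They called a solution stable if it cannot be improved by rematching two consecutive days. When every shift may follow every other, they proved that a stable solution is within $\Delta$ of the optimum, however long the horizon. They noted that the theorem fails for incomplete graphs, which were the graphs of their application. Yet in their experiments the relative error still decreased with the horizon. This leaves the question of which graphs allow an error independent of the horizon, and how small it can be.

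Later guarantees for MBA are mostly approximation ratios. Hsu (1984) and Coffman and Yannakakis (1984) treat complete graphs. For arbitrary graphs, unless P = NP, the best ratio is 2 when $m=3$ (Dokka, Kouvela and Spieksma, 2012), and no ratio below $u+1$ is possible when $m=3u$ (Dokka and Goerigk, 2019). The work closest to our question concerns tasks which repeat identically every week. Gachet and Meunier (2024) relate equal long-run frequencies to a connectivity condition, and under general weekly constraints they bound the period of a balanced roster by $n^2n!$; see also van Lieshout and van Rossum (2025).

In the following the question is answered for all graphs, up to a factor polynomial in $n$ (Theorem 1). Neither the graphs nor the weights need repeat. For expanders of bounded degree the worst imbalance is shown to lie between constant multiples of $\Delta\log n$ and $\Delta\log^5 n$ (Theorem 2). Stable solutions do not have these properties, and a different algorithm is given in the last two sections. The exponents are not claimed to be optimal, and the bounds are informative only for long horizons.

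Bounds independent of the number of steps are classical in vector balancing (Bárány and Grinberg, 1981). There, however, a choice does not alter the later vectors, whereas a rematching permutes all the future work. From Liu, Sah and Sawhney (2021) we take the idea of starting at a random point and choosing the steps so as to control its distribution; see also Aden-Ali (2026) and Altschuler and Tikhomirov (2026). Our main observation is that a widely spread distribution can be transported by a matching which is actually used only with small probability. A single day can then imitate a long product of matchings and of their inverses.

## 2. THE MULTILEVEL MODEL ON INCOMPLETE GRAPHS

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Node $(k,j)$ is shift $j$ of day $k$, and has a real weight $w_{kj}$. There is an arc from $(k,i)$ to $(k+1,j)$ when $j\in S_k(i)$. We call the bipartite graph between levels $k$ and $k+1$ the $k$-th *transition*.

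A feasible solution consists of a perfect matching $\pi_k$ in each transition; we always assume that one exists. It splits the nodes into $n$ paths, whose weights are the *workloads*. MBA asks for the minimum $z^*$ of the largest workload $z$. The *spread* of a solution is its largest workload minus its smallest. The average workload $\bar z$ is the same for all solutions, so $z-z^*$ is at most the spread. We put
$$\Delta=\max_k\max_{i,j}(w_{ki}-w_{kj})$$
and assume $\Delta>0$. An arc is *usable* if it lies in a perfect matching of its transition.

DEFINITION: The *separation* $\ell$ is the largest number of consecutive levels on which the usable arcs form a disconnected graph, directions being ignored. The *expansion* of transition $k$ is the largest $h$ such that
$$|S_k(A)|\ge |A|+h\min\{|A|,\,n-|A|\}\qquad\text{for all }A\subseteq[n].$$

Thus $1\le\ell\le m$ and $0\le h\le1$. Complete graphs have $\ell=h=1$.

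From now on the arcs which are not usable are deleted. We number the nodes along the paths of one feasible solution, so that $i\in S_k(i)$. Let $D_k$ be the digraph on $[n]$ with the arcs $i\to j$, $j\in S_k(i)\setminus\{i\}$. We identify a directed cycle with the permutation which rotates it. The perfect matchings of the transition are then the products of disjoint cycles of $D_k$. A transition of positive expansion has $D_k$ strongly connected, so it is connected and loses no arc.

We first show that stable solutions can be poor on very good graphs.

PROPOSITION 1. If $3\mid n$ and $6\mid m$, there is an instance with $\Delta=1$, all of whose transitions have expansion 1, and a stable solution with $z=\frac32z^*=m$.

Proof: Divide $[n]$ into equal groups $A,B,C$. Allow all arcs inside a group, and all arcs from $B$ to $A$, from $A$ to $C$ and from $C$ to $B$. A nonempty subset of one group has $2n/3$ successors, and any other nonempty set has $n$. So $h=1$.

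Give weight 1 to $A$ on all days, to $B$ on the first $m/2$ days and to $C$ on the last $m/2$ days. All other weights are 0. The identity matchings give $z=m$. Rematch transition $k$. If $k\le m/2$, whoever works in $A$ on day $k+1$ still has workload $m$. If $k>m/2$, the same is true of whoever works in $A$ on day $k$. So the solution is stable. Rotating the groups every day gives everybody $2m/3$. //

Next we give the obstructions to balance.

PROPOSITION 2. Weights in $\{0,\Delta\}$ can force every solution to have spread at least

a) $\ell\Delta$, on any graph of separation $\ell$;

b) $\Delta/h$, on $\lceil1/h\rceil$ levels joined by copies of any digraph $D$ of expansion $h>0$;

c) $\Delta\log_d n$, on any graph with at least $\log_d n$ levels and all $|S_k(i)|\le d$, where $d\ge2$.

Proof: a) Put weight $\Delta$ on one component of $\ell$ disconnected consecutive levels.

b) Let the proper nonempty set $A$ attain the expansion, and put weight $\Delta$ on $A$ every day. At most $h\min\{|A|,n-|A|\}$ drivers leave $A$ at each transition, and as many enter. There are fewer than $1/h$ transitions, so one driver always stays in $A$ and another always stays outside.

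c) On the first $\lceil\log_dn\rceil$ levels, put weight $\Delta$ on the nodes reachable from $(1,1)$. Some node of the last of these levels is not reachable, and its path has weight 0. //

Both upper bounds use the following device. Let $u_k\in\mathbb R^n$ be the vector of the weights of day $k$ minus their mean, so $\|u_k\|_\infty\le\Delta$. Permutations act on vectors by $(\pi y)_{\pi(j)}=y_j$. Give the drivers fictitious initial loads $Y_0\in\mathbb R^n$, and put
$$Y_1=Y_0+u_1,\qquad Y_{k+1}=\pi_kY_k+u_{k+1}.$$
The path from $(1,i)$ to $(m,j)$ has workload $\bar z+Y_m(j)-Y_0(i)$. Hence
$$\text{spread}\le2\|Y_0\|_\infty+2\|Y_m\|_\infty.\tag{2.1}$$
We shall take $Y_0$ random and keep the distribution of $Y_k$ from spreading.

For a function $F$ on $\mathbb R^n$ and an isometry $s$, write $sF=F\circ s^{-1}$. For a density $f$, write $f_a(y)=f(y-a)$.

PROPOSITION 3. Let $X$ have density $F>0$. Let $J_s\ge0$ be functions indexed by finitely many isometries, with $\sum_sJ_s\le F$. Replace $X$ by $s(X)$ with probability $J_s(X)/F(X)$, and otherwise leave it unchanged. The new point has density $F+\sum_s(sJ_s-J_s)$.

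Proof: The part $J_s$ of the density is removed and reappears as $sJ_s$. //

## 3. BALANCED SOLUTIONS FOR ARBITRARY GRAPHS

THEOREM 1: There is an absolute constant $C$ such that every feasible instance has a solution of spread at most $n^C\ell\Delta$.

Together with Proposition 2(a), this determines the worst spread of every graph up to the factor $n^C$. In particular, for fixed $n$, a family of graphs admits a spread $O(\Delta)$ for all weights if and only if its separation is bounded.

In the proof we scale the weights so that $\ell\Delta=1$. The Euclidean norm is $\|\cdot\|$, and $H$ is the space of vectors with sum zero. The word "poly" stands for a fixed power of $n$, which may change from one occurrence to the next. It never depends on the parameter $R$ introduced below.

Put $v_k=u_1+\dots+u_k$ and $X_k=Y_k-v_k$. If $\pi_k$ is the identity, then $X_{k+1}=X_k$. If $\pi_k$ is a cycle $c$ of $D_k$, then $X_{k+1}=s(X_k)$, where
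$$s(x)=c(x+v_k)-v_k.$$
We call $s$ a *move*. It preserves $H$ and fixes the point $e_s=-v_k$. Moves of different transitions are regarded as distinct.

If $\ell=m$, any solution will do. Otherwise cut the transitions into $T\ge1$ consecutive blocks of $\ell$ transitions, and use the identity in the fewer than $\ell$ which remain. Block $t$ spans $\ell+1$ levels, which are connected. So we can choose in it at most $n-1$ cycles generating a transitive group. Let $M_t$ be the set of their moves. Our solution will make at most one move in each block.

Let $M$ be $M_t$ or $M_t\cup M_{t+1}$. A *random step* of $M$ is the identity with probability $1/2$. Otherwise it is $s$ or $s^{-1}$, with equal probabilities, for a uniform $s\in M$. Each of these choices has probability at least $1/(8n)$.

We use the following standard fact. If a symmetric stochastic $N\times N$ matrix has all its nonzero entries at least $\alpha$, then
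$$\text{every eigenvalue other than 1 is at most }1-\alpha/N^2.\tag{3.1}$$
Indeed, take a unit eigenvector supported on one irreducible class. It has an entry of absolute value at least $N^{-1/2}$, and an entry of the opposite sign. By the Cauchy–Schwarz inequality, a path between them contributes at least $\alpha/N^2$ to the Dirichlet form.

The mean $P$ of the linear part of a random step is symmetric, stochastic and irreducible. So $(I-P)^{-1}$ has norm at most $8n^3$ on $H$. There is therefore a unique $o\in H$ with $\mathbb E\,s(o)=o$, which we call the *centre* of $M$. For $y\in H$ we have $o-y=(I-P)^{-1}(\mathbb E\,s(y)-y)$. Taking $y=-v_k$ gives
$$\|o+v_k\|\le\text{poly}\tag{3.2}$$
for every day $k$ within $2\ell$ of the blocks of $M$. Let $o_t$ be the centre of $M_t$.

We shall transport a density from $o_t$ to $o_{t+1}$. First we show that products of moves act approximately like arbitrary translations of a suitable subspace.

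PROPOSITION 4. Put the origin at the centre of $M=M_t\cup M_{t+1}$. There are a subspace $V\subseteq H$, a norm on $V$ with $\|x\|\le\text{poly}\cdot|x|_*$, and a ball $B=\{x\in V:|x|_*\le\text{poly}\}$ containing $o_t$ and $o_{t+1}$, with the following property. Every $x\in V$ can be carried into $B$ by at most $\text{poly}\cdot|x|_*$ moves of $M$ and their inverses, through points of $V$ of norm at most $|x|_*+\text{poly}$.

Proof: Write a random step as $x\mapsto cx+b$. Then $\mathbb Eb=0$, and $\|b\|\le\text{poly}$ by (3.2). Let $G$ be the group generated by the linear parts, and put
$$A=\mathbb E\,bb^T,\qquad \Sigma=\frac1{|G|}\sum_{g\in G}gAg^{-1}.$$
Let $V$ be the range of $\Sigma$, with the inner product $\langle x,y\rangle_*=x^T\Sigma^{-1}y$. Inverses of $\Sigma$ are taken on $V$.

The space $V$ is $G$-invariant and contains every value of $b$, so the moves preserve it. Since $\Sigma$ commutes with $G$, the norm $|\cdot|_*$ is $G$-invariant. Also $\|\Sigma\|\le\text{poly}$, which gives the comparison of the norms. Moreover
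$$\mathbb E|b|_*^2=\operatorname{tr}(\Sigma^{-1}A)=\dim V\le n,$$
so that always $|b|_*\le3n$.

We have $o_t=(I-P_t)^{-1}\mathbb E_tb$, where the means refer to $M_t$. As $P_t$ commutes with $\Sigma$, it follows that $o_t\in V$ and $|o_t|_*\le24n^4$. The same holds for $o_{t+1}$.

Apply $N=16n^6$ independent random steps $(c_i,b_i)$ to $x\ne0$. With $g_i=c_i\cdots c_1$, the final point is
$$g_N(x+W),\qquad W=\sum_{i=1}^Ng_{i-1}^{-1}c_i^{-1}b_i.$$
The vector $-c_i^{-1}b_i$ is the translation part of the inverse step. It is distributed as $b$ and is independent of the earlier steps. Hence
$$\mathbb EW=0,\qquad\mathbb E\,WW^T=\sum_{i=0}^{N-1}Q^iA,\qquad\text{where }QA=\mathbb E\,c^{-1}Ac.$$
The operator $Q$ is a symmetric stochastic matrix on the $n^2$ pairs of indices. It is positive semidefinite, since the step is the identity with probability $1/2$. The orthogonal projection on its fixed space is the average over $G$. By (3.1), its other eigenvalues are at most $1-1/(8n^5)$.

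The matrix $A'=\Sigma^{-1/2}A\Sigma^{-1/2}$ has Frobenius norm at most $n$, and its average over $G$ is the identity $I_V$ of $V$. Therefore $\sum_{i<N}Q^iA'$ is within $8n^6$ of $NI_V$. So the variable $\xi=\langle x,W\rangle_*/|x|_*$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\ge N/2,\qquad|\xi|\le|W|_*\le3nN.$$
It follows that $\mathbb E\max\{-\xi,0\}=\frac12\mathbb E|\xi|\ge1/(12n)$. Thus $\xi\le-1/(24n)$ with probability at least $1/(72n^2N)$. In that event, if $|x|_*\ge216n^3N^2$,
$$|x+W|_*^2\le|x|_*^2-\frac{|x|_*}{12n}+9n^2N^2\le\Big(|x|_*-\frac1{48n}\Big)^2.$$
Let $B$ have radius $216n^3N^2$. While the point is outside $B$, draw sequences of $N$ steps until one achieves this decrease, and apply that one. //

The remaining inexactness is removed by the choice of the density. The argument is modelled on the balayage of Beurling (1989).

Let $\varphi$ be the convolution of the Cauchy density $1/(\pi(1+x^2))$ with the density $(1-\cos x)/(\pi x^2)$. Its Fourier transform is $e^{-|\xi|}\max\{1-|\xi|,0\}$, and its mass outside $[-x,x]$ is $O(1/x)$. It inherits from the Cauchy density the inequality $\varphi(x-a)\le(1+|a|)^2\varphi(x)$. In this section
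$$f(y)=\prod_{j=1}^nR^{-1}\varphi(y_j/R).$$
Then $sf_a=f_{s(a)}$ for every move, and
$$|f_a/f-1|\le\frac{2n\|a\|_\infty}R\Big(1+\frac{\|a\|_\infty}R\Big)^{2n}.\tag{3.3}$$

PROPOSITION 5. Let $R$ be a sufficiently large fixed power of $n$. For each $t<T$ there are functions $J^t_s\ge0$, $s\in M_t\cup M_{t+1}$, such that
$$f_{o_{t+1}}-f_{o_t}=\sum_s(sJ^t_s-J^t_s),\qquad J^t_s,\ sJ^t_s\le\frac1{4n}\min\{f_{o_t},f_{o_{t+1}}\}.$$

Proof: Put the origin as in Proposition 4. For a family $J=(J_s)$ of functions of either sign, write
$$\partial J=\sum_s(sJ_s-J_s),\qquad|J|=\sup_{s,y}|J_s(y)|/f(y).$$
We claim that for every $a\in B$ there is a family with
$$f_a-f=\partial J,\qquad|J|\le\text{poly}/R.\tag{3.4}$$

Since $s$ fixes $e_s$, we have
$$f_{s(x)}-f_x=s(f_x-f_{e_s})-(f_x-f_{e_s}).\tag{3.5}$$
Changing the sign gives the formula for the inverse step, from $s(x)$ to $x$. Suppose that $L\ge1$, that $|x|_*\le\text{poly}\cdot L$, and that Proposition 4 carries $x$ to $x'\in B$. Add up (3.5) along the way and use (3.3). For $R$ large enough we obtain
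$$f_x-f_{x'}=\partial J,\qquad|J|\le(\text{poly}/R)\,L^{2n+2}.\tag{3.6}$$

Now put $\nu=4n+7$, $\theta=1/(16\nu)$ and
$$\kappa(\tau)=\frac{\sin2\tau}{\pi\tau}\Big(\frac{\sin(\tau/\nu)}{\tau/\nu}\Big)^\nu,\qquad\gamma(\tau)=\kappa(\tau-\theta)-\kappa(\tau).$$
The Fourier transform of $\kappa$ is the indicator of $[-2,2]$ convolved with a probability density on $[-1,1]$. So it equals 1 on $[-1,1]$. For $a\in B$ and fixed $y$, the function $\tau\mapsto f(y-\tau a/\theta)$ has only frequencies of absolute value at most $\|a\|_1/(\theta R)\le1$. Convolution with $\kappa$ therefore reproduces it. Evaluating at $\theta$ and at 0, and using $\int\gamma=0$, we get the exact identity
$$f_a-f=\int\gamma(\tau)\,(f_{\tau a/\theta}-f)\,d\tau.\tag{3.7}$$

Differentiation gives $|\kappa'(\tau)|\le\min\{1,\nu/|\tau|\}^{\nu-1}$. With $L(\tau)=\max\{1,|\tau|/(2\nu)\}$ it follows that
$$|\gamma|\le\bar\gamma:=\theta L^{1-\nu},\qquad\int\bar\gamma\le\int\bar\gamma L^{4n+4}=8\nu\theta=\tfrac12.\tag{3.8}$$

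Consider the following process, started at $a_0=a$. In round $i$ it stops with probability $1-\int\bar\gamma$. Otherwise it draws $\tau_i$ with density proportional to $\bar\gamma$, and sets
$$\varepsilon_i=\gamma(\tau_i)/\bar\gamma(\tau_i),\qquad x_i=\tau_ia_{i-1}/\theta.$$
It then carries $x_i$ to a point $a_i\in B$ by Proposition 4. Repeated use of (3.7) gives
$$f_a-f=\mathbb E\sum_i\varepsilon_1\cdots\varepsilon_i\,(f_{x_i}-f_{a_i}),\tag{3.9}$$
because the remainder after $i$ rounds is at most $2^{-i}\sup f$ in absolute value.

By (3.6), the $i$-th term of (3.9) is $\partial\hat J_i$ for a random family $\hat J_i$. By (3.8),
$$\mathbb E|\hat J_i|^2\le2^{-i}(\text{poly}/R)^2.\tag{3.10}$$
So $J=\mathbb E\sum_i\hat J_i$ satisfies (3.4).

Apply (3.4) to $o_t$ and $o_{t+1}$ and subtract. For $R$ large we get $f_{o_{t+1}}-f_{o_t}=\partial J$ with $|J|\le1/(40n)$. We may also assume that the translates of $f$ by $0$, $o_t$, $o_{t+1}$, $e_s$ and $s(0)$ are within a factor 2 of each other. Put $J^t_s=J_s+f_{e_s}/(20n)$. This leaves $\partial J$ unchanged and gives $0\le J_s^t\le f/(8n)$. The stated bounds follow. //

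Proof of Theorem 1: Put $J^0=J^T=0$ and
$$F_t=f_{o_t}-\sum_{s\in M_t}(sJ_s^{t-1}-J_s^{t-1})\ \ge\ \tfrac34f_{o_t}.$$
Let $X_1=Y_0$ have density $F_1=f_{o_1}$. Suppose that $X$ has density $F_t$ at the start of block $t$. The functions $J_s^{t-1}+J_s^t$, $s\in M_t$, have sum at most $f_{o_t}/2$. Use them as in Proposition 3 to select at most one move of the block. All its other transitions receive the identity. After the block the density is
$$f_{o_t}+\sum_{s\in M_t}(sJ_s^t-J_s^t).$$
By Proposition 5 this is $F_{t+1}$ if $t<T$, and it is $f_{o_T}$ if $t=T$.

Thus $Y_0$ and $Y_m$ have densities $f_{o_1}$ and $f_{o_T+v_m}$. Both centres have norm at most poly, by (3.2). With probability at least $9/10$, all their coordinates are at most $O(nR)+\text{poly}$ in absolute value. The theorem follows from (2.1). //

Timetables are usually periodic. In that case no assumption on connectivity is needed to approach the optimum.

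COROLLARY. Suppose that $S_{k+p}=S_k$ for all $k$, in the original numbering, the weights being arbitrary. Applying Theorem 1 to each connected component gives a solution with
$$z-z^*\le n^{C+1}p\Delta.$$

Proof: The average workload of each component is a lower bound on $z^*$. So it is enough to show that each component with at least two paths has separation at most $np$. This is clear if $m\le np$. Otherwise continue the graph periodically for ever, together with a feasible solution. The components of any range of levels define a partition of its $n$ paths.

The partition defined by the levels $k,k+1,\dots$ can only become finer as $k$ grows, and its number of classes is periodic in $k$. So it does not depend on $k$.

Let $E_i$ be the relation on level $k$ of being connected within levels $k,\dots,k+ip$. By periodicity, $E_{i+1}$ is obtained from $E_i$ by a rule independent of $i$. These equivalence relations increase, so they are constant from $i=n-1$ on. Hence any $(n-1)p+1$ consecutive levels define the same partition as the whole graph. //

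Remark - An agreement may require balance in $q$ quantities at once, such as hours, night shifts and split shifts. Suppose that each has daily range at most $\Delta$. The same proof applies with $n\times q$ arrays in place of vectors, the permutations acting on rows, and $H$ the space of arrays with zero column sums. One solution then has all $q$ spreads at most $(nq)^C\ell\Delta$.

## 4. BALANCED SOLUTIONS FOR EXPANDING GRAPHS

A connected transition can have expansion of order $1/n$. So by Proposition 2(b), some power of $n$ is needed in Theorem 1. We now show that only poor expansion can cause it. Logarithms without a base are binary.

THEOREM 2: Let every transition have expansion at least $h>0$. If $n\ge11$ and no transition is a single cycle of length $2n$, there is a solution of spread at most
$$C\Delta\min\{h^{-4}\log^4n,\ n^2\}\log n.$$
Without these two restrictions there is a solution of spread at most $C\Delta(h^{-1}\log n)^C$. Here $C$ is an absolute constant.

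For instance, a $d$-regular transition with second singular value $\lambda d$ has $h\ge(1-\lambda^2)/2$, by the bound of Tanner (1984). So three possible successors for each shift can suffice for a spread $O(\Delta\log^5n)$.

In the proof the centre of the distribution of $Y_k$ will follow a roster of the complete graph. Two facts on a digraph $D=D_k$ are needed. Call a set of at least 11 nodes *mobile* if the subgraph it induces is strongly connected and is not a directed cycle. The first fact is in the spirit of Wilson (1974) and of Kornhauser, Miller and Spirakis (1984).

PROPOSITION 6. Let $E$ be mobile. Every even permutation of $E$ which moves at most four nodes is a product of $O(|E|^4)$ cycles contained in $E$ and their inverses.

Proof: A shortest cycle $c_0$ in $E$ has no chord, so it does not cover $E$. Cover the remaining nodes by successive ears. An ear is a path which leaves the covered set, passes through at least one new node, and returns, possibly to its starting node. Close each ear to a cycle by a path in the previously covered set. These cycles and $c_0$ generate a transitive group $G$.

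We show that $G$ is 2-transitive. Let $p_1,\dots,p_b$ be the new nodes of the last ear, in order. Let $c$ be its cycle and $W$ the set of older nodes. The earlier cycles fix each $p_i$ and are transitive on $W$, and $|W|\ge2$.

Given two tokens, bring the first to $p_1$. If the second is not in $W$, apply $c$ until it enters $W$; the first is then still at some $p_i$. Move the first back to $p_1$ by applications of $c^{-1}$. Before each application use the earlier cycles to put the second in $W\setminus\{c(p_b)\}$, so that it stays in $W$. Finally put the second at any prescribed node of $W$.

Next let $c_1$ be the cycle of the first ear. Write
$$c_0=(x_0\dots x_a\ y_1\dots y_i),\qquad c_1=(x_0\dots x_a\ z_1\dots z_j),\qquad a,i\ge0,\quad j\ge1.$$
The products $c_0c_1$ and $c_1c_0$ can differ only at those of $x_{a-1},x_a,y_i,z_j$ which exist, and they do differ at $z_j$. So the commutator $g$ of $c_0$ and $c_1$ is a 3-cycle or a double transposition.

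Fix a node moved by $g$, and conjugate $g$ by a uniform element of its stabilizer. By 2-transitivity, the expected number of other nodes moved by both permutations is at most $9/(|E|-1)<1$. So some conjugate shares exactly one moved node with $g$, and their commutator is a 3-cycle. By Jordan's theorem, a primitive group containing a 3-cycle contains the alternating group (Dixon and Mortimer, 1996).

Hence $G$ is 4-transitive. A shortest word taking one ordered quadruple to another has length at most $|E|^4$. Conjugating $g$ by such words gives every permutation of its cycle type. Finally, a 3-cycle is a product of two double transpositions, and conversely. //

The second fact uses the region growing method of Leighton and Rao (1999). From now on $L=h^{-1}\log n$.

PROPOSITION 7. Let $D$ have expansion at least $h$, and let $[n]$ be mobile. Let at most $n/2$ sets $B_b$ be given, each of two to four nodes, with every node in at most two of them. Then there are mobile sets $E_b\supseteq B_b$ of size $O(L)$, with every node in $O(L^2)$ of them.

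Proof: First, the reversed digraph has expansion at least $h/2$. Indeed, let a set $B$ have $x$ predecessors outside $B$. Apply the expansion inequality to the complement of $B$ and of these predecessors. It gives $x\ge h(\min\{|B|,n-|B|\}-x)$.

Put $\rho=\lceil24h^{-1}\ln n\rceil$. Take $t$ pairs of nodes, with distinct origins and distinct destinations, and a set $W$ with $|W|<ht/48$. We claim that some pair is joined in $D-W$ by a path of at most $2\rho$ arcs.

Assume not. At least $t/2$ pairs avoid $W$. For each of them, in $D-W$, either the forward ball of radius $\rho$ about the origin or the backward ball about the destination has at most $n/2$ nodes. By symmetry, using only expansion $h/2$, assume that the first case holds for at least $t/4$ origins.

Start with $A=\emptyset$. While $|A|<t/4$, take such an origin outside $A$ and grow a ball about it in $D-W-A$. Since $(1+h/12)^\rho\ge n$, at some radius less than $\rho$ the next layer has at most $h/12$ times as many nodes as the ball. Add this ball to $A$. At the end $t/4\le|A|\le3n/4$, and $A$ has at most $|W|+h|A|/12$ outside successors. Expansion requires at least $h|A|/6$. So $|W|\ge ht/48$, a contradiction.

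Now join all the pairs, in phases. A phase starts with $t$ pairs and ends when at most $t/2$ remain. During the phase, let $W$ consist of the nodes lying on at least $100(2\rho+1)/h$ of its paths. Then $|W|\le ht/100$, and the claim always supplies another path. There are $O(\log n)$ phases. So the paths have length $O(L)$, and each node is on $O(L^2)$ of them. The same holds if each node belongs to $O(1)$ pairs, by splitting the pairs into $O(1)$ families.

Join the nodes of each $B_b$ cyclically by such paths. This gives strongly connected sets $E'_b$ of size at most $r_0=4(2\rho+1)$. If $n\le4r_0$, take $E_b=[n]$.

Otherwise choose for each $b$ nine nodes outside $E'_b$, using no node more than nine times. This can be done greedily, since at most $n/2$ nodes become exhausted. Join each chosen node to and from a node of $B_b$, and let $E_b$ be the enlarged set. It is strongly connected and has at least 11 nodes. It properly contains a strongly connected set of at least two nodes, so it does not induce a cycle. //

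In this section we use the density
$$f(y)=\prod_{j=1}^n\frac{e^{-|y_j|/R}}{2R},\qquad R=C_1\Delta\min\{L^4,n^2\},$$
where $C_1$ is a large absolute constant. The next proposition says that one sparse transition can imitate any even permutation.

PROPOSITION 8. Let $D$ be as in Proposition 7, let $\|\mu\|_\infty\le\Delta$, and let $\sigma$ be any even permutation of $[n]$. If $Y$ has density $f_\mu$, one can choose a random product $\pi$ of disjoint cycles of $D$, depending on $Y$, such that $\pi Y$ has density $f_{\sigma\mu}$.

Proof: *Regions.* Every permutation is a product of two involutions. So $\sigma$ is the product of a sequence of at most $n$ transpositions, in which each node occurs at most twice. The token which starts at $j$ is also moved at most twice. The number of transpositions is even. Group them into consecutive pairs, and let $B_b$ be the set of nodes occurring in pair $b$.

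Take the sets $E_b$ of Proposition 7, or take all $E_b=[n]$ if $n^2<L^4$. Let $r$ bound their sizes. The *region* $V_j$ is the union of $\{j\}$ and of the at most two sets $E_b$ whose transpositions move token $j$. Each $b$ concerns at most four tokens. So every region meets at most $d$ regions, itself included, where $r=O(L)$ and $d=O(L^3)$, or else $r=d=n$. We may take $d\ge2$.

Call two tokens adjacent if their regions meet, and call a nonempty connected set $K$ of tokens a *cluster*. Let $V_K$ be the union of its regions. Let $N[K]$ be the set of tokens whose regions meet $V_K$; thus $|N[K]|\le d|K|$. Through its components, a set of tokens is the same thing as a family of clusters with disjoint sets $V_K$.

For each cluster there is a word in cycles of $V_K$ and their inverses which takes every $j\in K$ to $\sigma(j)$, and whose length satisfies
$$l_K\le(C_2r)^{|K|}.\tag{4.1}$$
To obtain it, keep only the pairs of transpositions which move a token of $K$, and expand each by Proposition 6. The length is $O(|K|r^4)$, which suffices if $|K|\ge4$. If $|K|\le3$, delete the parts of the word between repeated positions of the tuple of tokens. At most $(6r)^{|K|}$ letters remain.

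*One cluster.* Put
$$\psi_j(x)=e^{(|x|-|x-\mu_j|)/R}-1,\qquad\psi_I(y)=\prod_{j\in I}\psi_j(y_j).$$
Then $|\psi_j|\le\delta:=2\Delta/R$, and
$$f_\mu/f=\sum_{I\subseteq[n]}\psi_I,\qquad f_{\sigma\mu}/f=\sum_{I\subseteq[n]}\sigma\psi_I.\tag{4.2}$$
For a permutation $g$, the function $g\psi_K=\prod_{j\in K}\psi_j(y_{g(j)})$ depends only on the restriction of $g$ to $K$.

Let $g_i=c_{K,i}^{\pm1}g_{i-1}$ be the successive products of the word of $K$, with $g_0$ the identity. Define
$$a_{K,i}=\begin{cases}\delta^{|K|}+g_{i-1}\psi_K&\text{if the exponent is }+1,\\ \delta^{|K|}-g_i\psi_K&\text{if it is }-1.\end{cases}$$
In both cases $0\le a_{K,i}\le2\delta^{|K|}$ and $c_{K,i}a_{K,i}-a_{K,i}=g_i\psi_K-g_{i-1}\psi_K$. Setting $\omega_K=\psi_K-\sum_ia_{K,i}$, we obtain
$$\psi_K=\omega_K+\sum_ia_{K,i},\qquad\sigma\psi_K=\omega_K+\sum_ic_{K,i}a_{K,i}.\tag{4.3}$$
All these functions depend only on the coordinates in $V_K$. By (4.1), if $C_1$ is large enough,
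$$|\psi_K|,\quad|\omega_K|,\quad\sum_ia_{K,i}\ \le\ (100d)^{-|K|}.\tag{4.4}$$

*All clusters together.* For a set $U$ of tokens define
$$\Xi(U)=\sum_{I\subseteq U}\ \prod_{K\text{ component of }I}\omega_K.$$
A *plan* $P$ is a set of pairs $(K,i)$ whose sets $V_K$ are pairwise disjoint. Put
$$\pi_P=\prod_{(K,i)\in P}c_{K,i},\qquad W_P=\Xi\Big([n]\setminus\bigcup_{(K,i)\in P}N[K]\Big)\prod_{(K,i)\in P}a_{K,i}.$$
The cycles of $\pi_P$ are disjoint. Each of them acts only on its own factor $a_{K,i}$ of $W_P$. Factor every term of (4.2) over the components of $I$, substitute (4.3) and expand. This gives
$$\sum_PW_P=f_\mu/f,\qquad\sum_P\pi_PW_P=f_{\sigma\mu}/f.$$
Suppose that all $W_P$ are nonnegative. We can then choose $P$ with probability $W_P(Y)f(Y)/f_\mu(Y)$. As $f$ is invariant under permutations, $\pi_PY$ has density $\sum_P\pi_P(W_Pf)=f_{\sigma\mu}$.

*Positivity.* It remains to prove $\Xi(U)>0$. We use the induction of Dobrushin (1996). Select a token $j$, and select each other token independently with probability $1/d$. The probability that $K$ is the component of $j$ among the selected tokens is
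$$q_K=d^{1-|K|}(1-1/d)^{|N[K]\setminus K|}\ge d\,(ed)^{-|K|}.$$
Since $e^2<10$, it follows that
$$e^{|K|}(100d)^{-|K|}\le\frac{q_K}{10d},\qquad\sum_{K\ni j}q_K=1.\tag{4.5}$$
We prove by induction on $|U|$, starting from $\Xi(\emptyset)=1$, that
$$0<\Xi(U\setminus\{j\})\le(1+1/d)\,\Xi(U)\qquad(j\in U).\tag{4.6}$$
Separating the component of $j$, we have
$$\Xi(U)=\Xi(U\setminus\{j\})+\sum_{j\in K\subseteq U}\omega_K\,\Xi(U\setminus N[K]).\tag{4.7}$$
By induction $0<\Xi(U\setminus N[K])\le e^{|K|}\Xi(U\setminus\{j\})$. By (4.4) and (4.5), the sum in (4.7) is at most $\Xi(U\setminus\{j\})/(10d)$ in absolute value. This proves (4.6). //

Proof of Theorem 2: Assume the two restrictions, so that $[n]$ is mobile in every $D_k$. We build vectors $\mu_1=u_1$ and $\mu_{k+1}=\sigma_k\mu_k+u_{k+1}$ of range at most $\Delta$, with every $\sigma_k$ even.

As in Carraresi and Gallo (1980), match the entries of $\mu_k$ in increasing order with those of $u_{k+1}$ in decreasing order. Any two sums then differ by at most $\Delta$. If the permutation is odd, choose two adjacent ranks for which the gaps in the two lists add up to at most $2\Delta/(n-1)\le\Delta$. Exchange these two entries of $\mu_k$. The two new sums differ by at most $\Delta$, and all other pairs remain oppositely ordered.

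Each $\mu_k$ has sum zero, so $\|\mu_k\|_\infty\le\Delta$. Let $Y_0$ have density $f$, and choose $\pi_k$ by Proposition 8. Then $Y_k$ has density $f_{\mu_k}$ for every $k$. With probability at least $9/10$, all coordinates of $Y_0$ and $Y_m$ are at most $\Delta+R\ln(20n)$ in absolute value. Now (2.1) gives the first bound.

If a transition is a single cycle, $\lfloor n/2\rfloor$ consecutive nodes have only one outside successor, so $h\le1/\lfloor n/2\rfloor$. In both excluded cases therefore $n\le10/h$. As $\ell=1$, Theorem 1 gives the second bound. //

## 5. A RANDOMIZED ALGORITHM FOR MBA

The two proofs lead to an algorithm with two phases, which we call BSMBA (Balanced Solutions for MBA). The first phase finds any feasible solution and draws the fictitious loads. The second passes once through the days. We state it for the main case of Theorem 2. The function DRAW returns the matching of Proposition 8.

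```
Procedure BSMBA

begin   {First Phase}
  find a perfect matching in each transition and renumber the nodes;
  draw Y with density f;   Y := Y + u_1;   μ := u_1;
  for k := 1 to m-1 do   {Second Phase}
    begin
      σ := the even permutation obtained by sorting μ and u_(k+1);
      π_k := DRAW(D_k, μ, σ, Y);
      μ := σμ + u_(k+1);   Y := π_k Y + u_(k+1)
    end
end.
```

For Theorem 1 the initial density is $f_{o_1}$. The loop then runs over the blocks, and DRAW returns the move of the block, if any.

We use the real number model. Arithmetic, comparisons, elementary functions and the drawing of a uniform real have unit cost.

THEOREM 3: Solutions with the bounds of Theorem 1, of its Corollary and, when $h$ is given, of Theorem 2 can be found in expected time polynomial in $n$ and $m$.

Moreover, under the two restrictions of Theorem 2, and given $h$ and $\Delta$, one can choose $\pi_k$ knowing only the first $k+1$ days. For any instance fixed in advance and any fixed day, the workloads up to that day then satisfy the first bound of Theorem 2 with probability at least $3/4$.

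Proof: Section 6 implements DRAW with error at most $\epsilon$ in total variation, in expected time polynomial in $n$ and $1/\epsilon$. Its output is always feasible. Use $\epsilon=1/(20k^2)$ in the $k$-th call. The run can then be coupled with the exact process so that they differ with probability less than $1/10$. The exact process fails with probability at most $1/10$.

So one run succeeds with probability at least $3/4$, and off line we repeat it until the bound on the spread holds. For the Corollary this is done in each component. Finally, both the renumbering and the displayed loop can be carried out one day at a time. //

## 6. THE SAMPLING ROUTINES

The probabilities used by DRAW are defined by infinite or exponentially long sums. Both routines estimate them by random walks, in the manner of von Neumann and Ulam (Forsythe and Leibler, 1950). If the estimates do not form a probability distribution, they are replaced by a nearest one.

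**Arbitrary graphs.** The centres are solutions of linear systems. The matrix $\Sigma$ is obtained by averaging the entries of $A$ over the orbits of pairs of indices. The density $\varphi$ is an elementary function, and can be sampled by rejection from the Cauchy density.

The search in Proposition 4 succeeds with probability at least $1/\text{poly}$ at each trial. By (3.8), the process in (3.9) therefore runs in expected polynomial time. At a given point $y$ it yields unbiased estimates of
$$J_s^{t-1}(y)/f_{o_t}(y),\qquad J_s^t(y)/f_{o_t}(y),\qquad F_t(y)/f_{o_t}(y).$$
Their variances are at most poly, by (3.10). The last quantity is the denominator of the required probabilities, and it is at least $3/4$. By Chebyshev's inequality, polynomially many samples give error at most $\epsilon$.

**Expanding graphs.** The sets $E_b$ and the word of any given cluster are found by breadth first searches, on nodes and on quadruples of nodes. A plan is drawn one token at a time, by a self-reduction like that of Helmuth, Perkins and Regts (2020).

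At stage $j$, the pairs $(K,i)$ with $\min K<j$ have been decided. Let $U$ be the set of tokens outside the sets $N[K]$ of the pairs chosen so far. Define $\Xi_j$ as $\Xi$, but with $\omega_K$ replaced by $\psi_K$ when $\min K\ge j$. Call these weights $\omega'_K$. By (4.4), the relations (4.6) and (4.7) hold for them too.

By (4.3), the plans which extend the current choices have total weight $\Xi_j(U)$ times the product of the chosen factors $a_{K,i}$. So a pair $(K,i)$ with $K\subseteq U$ and $\min K=j$ must be added with probability
$$p_{K,i}=a_{K,i}\,\Xi_j(U\setminus N[K])/\Xi_j(U).$$
The routine performs the following operations.

1. Draw a cluster $K\ni j$ with probability $q_K$. Unless $K\subseteq U$ and $\min K=j$, go to the next stage.

2. Add the pair $(K,i)$ with probability $p_{K,i}/q_K$, or add nothing with the remaining probability. By (4.4)–(4.6), these probabilities have sum at most 1.

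For $A\subseteq U$ put $\eta(A)=(1+1/d)^{-|A|}\,\Xi_j(U\setminus A)/\Xi_j(U)$, which lies in $(0,1]$. The probabilities of step 2 are multiples of $\eta(N[K]\cap U)$, with known coefficients of sum at most 1. So it is enough to estimate $\eta$ with a small additive error.

We have $\eta(\emptyset)=1$. For $x\in A$, apply (4.7) to the set $(U\setminus A)\cup\{x\}$. With $A_K=A\cup(N[K]\cap U)$, this gives
$$\eta(A)=\frac d{d+1}\,\eta(A\setminus\{x\})+\sum_{K\ni x}\beta_K\,\eta(A_K).$$
Here $\beta_K=-\omega'_K(1+1/d)^{|A_K|-|A|}$ if $K\subseteq(U\setminus A)\cup\{x\}$, and $\beta_K=0$ otherwise. By (4.5), $|\beta_K|\le q_K/(10d)$.

Start at $A$ with score 1. While $A$ is not empty, take $x=\min A$ and do one of the following:

i) with probability $d/(d+1)$, delete $x$ from $A$;

ii) with probability $1/(10d)$, draw $K\ni x$ with probability $q_K$, multiply the score by $10d\beta_K/q_K$, and replace $A$ by $A_K$;

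iii) otherwise stop with score 0.

The third case has probability at least $1/(3d)$, so the expected number of steps is at most $3d$. The final score lies in $[-1,1]$, and by the recursion its mean is $\eta(A)$. Averaging polynomially many scores gives error at most $\epsilon/n$ at each of the $n$ stages. This completes the implementation used in Theorem 3.

## REFERENCES

ADEN-ALI, I. "Optimal Online Discrepancy Minimization in Linear Time", arXiv:2607.04388 (2026).

ALTSCHULER, D.J. and TIKHOMIROV, K. "Online Beck–Fiala Down to Logarithmic Sparsity", arXiv:2607.14238 (2026).

BÁRÁNY, I. and GRINBERG, V.S. "On Some Combinatorial Questions in Finite-Dimensional Spaces", Linear Algebra and its Applications 41, 1-9 (1981).

BEURLING, A. "Balayage of Fourier–Stieltjes Transforms", in Collected Works, vol. 2, Birkhäuser (1989).

CARRARESI, P. and GALLO, G. "A Multilevel Bottleneck Assignment Approach to the Bus Drivers' Rostering Problem", Publication 180, Centre de recherche sur les transports, Université de Montréal (1980).

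COFFMAN, E.G. and YANNAKAKIS, M. "Permuting Elements Within Columns of a Matrix in Order to Minimize Maximum Row Sum", Mathematics of Operations Research 9, 384-390 (1984).

DIXON, J.D. and MORTIMER, B. "Permutation Groups", Springer (1996).

DOBRUSHIN, R.L. "Estimates of Semi-invariants for the Ising Model at Low Temperatures", American Mathematical Society Translations (2) 177, 59-81 (1996).

DOKKA, T. and GOERIGK, M. "The Multi-level Bottleneck Assignment Problem: Complexity and Solution Methods", arXiv:1910.12504 (2019).

DOKKA, T., KOUVELA, A. and SPIEKSMA, F.C.R. "Approximating the Multi-level Bottleneck Assignment Problem", Operations Research Letters 40, 282-286 (2012).

FORSYTHE, G.E. and LEIBLER, R.A. "Matrix Inversion by a Monte Carlo Method", Mathematical Tables and Other Aids to Computation 4, 127-129 (1950).

GACHET, H. and MEUNIER, F. "Balanced Assignments of Periodic Tasks", arXiv:2407.05485 (2024).

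HELMUTH, T., PERKINS, W. and REGTS, G. "Algorithmic Pirogov–Sinai Theory", Probability Theory and Related Fields 176, 851-895 (2020).

HSU, W.-L. "Approximation Algorithms for the Assembly Line Crew Scheduling Problem", Mathematics of Operations Research 9, 376-383 (1984).

KORNHAUSER, D., MILLER, G. and SPIRAKIS, P. "Coordinating Pebble Motion on Graphs, the Diameter of Permutation Groups, and Applications", Proceedings of the 25th Symposium on Foundations of Computer Science, 241-250 (1984).

LEIGHTON, T. and RAO, S. "Multicommodity Max-Flow Min-Cut Theorems and Their Use in Designing Approximation Algorithms", Journal of the ACM 46, 787-832 (1999).

LIU, Y.P., SAH, A. and SAWHNEY, M. "A Gaussian Fixed Point Random Walk", arXiv:2104.07009 (2021).

TANNER, R.M. "Explicit Concentrators from Generalized N-gons", SIAM Journal on Algebraic and Discrete Methods 5, 287-293 (1984).

VAN LIESHOUT, R. and VAN ROSSUM, B. "The Fair Periodic Assignment Problem", arXiv:2507.04537 (2025).

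WILSON, R.M. "Graph Puzzles, Homotopy, and the Alternating Group", Journal of Combinatorial Theory B 16, 86-96 (1974).
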